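# The exact error per bit of distributed strongly convex optimization in large networks, for every norm and every smooth mirror map

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of $N$ nodes minimizes a known regularizer plus the average of private convex functions over a convex body in $\mathbb R^n$. The private functions are $D$-Lipschitz in an arbitrary norm and may be nonsmooth. The objective is $\delta$-strongly convex relative to a mirror map with a continuous, positive definite Hessian. The nodes share randomness and announce $b$ bits in total, each bit being counted once however often it is relayed. We prove that in fixed dimension, as $b\to\infty$ and $N/b\to\infty$, the minimax expected Bregman distance to the optimum is $(1+o(1))D^2\Omega^2/(2\delta^2b)$. The constant $\Omega$ is given by a variational formula involving only the norm and the Hessian. The lower bound holds for all interactive protocols, and a quantized mirror descent algorithm approaches it over any uniformly connected time-varying directed graph. Without strong convexity, in the same limit, the optimal objective error on a ball of radius $R$ is of order $DR\sqrt{n/b}$ in every norm, up to a factor $\ln(2n)$. For $\ell_p$ norms we determine its exact order.

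**Keywords** distributed convex optimization, mirror descent, quantized communication, Bregman divergence, minimax risk

## 1 Introduction

Mirror descent fits a subgradient method to the geometry of a problem through a Bregman divergence [1], and distributed versions attain the rate $O(1/T)$ under strong convexity [2]. Xiong, Zhang, Yuan and Xu [3] introduced quantized communication into this setting and asked how it affects convergence. Their error bound tends to zero when the quantization resolution grows faster than linearly in time. Their nodes send a real vector whenever a quantized point is infeasible, and their analysis compares the mirror map with the Euclidean one. This leaves open how much accuracy a given number of bits can buy, and how the answer depends on the geometry.

The study of bit costs in convex optimization goes back to Tsitsiklis and Luo [4]. The results closest to ours concern quantized stochastic subgradients. Mayekar and Tyagi [5] found the precision needed in $\ell_p$ spaces up to logarithmic factors, and raised the problem of removing these factors. Acharya, Canonne, Mayekar and Tyagi [6] proved lower bounds for adaptive quantizers. They treated convex functions in $\ell_p$ spaces and strongly convex functions in Euclidean space. Related bounds appear in [7,8]. Exact constants are known for certain one-bit estimation and compression problems [9,10]. To our knowledge, no matching bounds have been published for general norms or mirror maps, and no exact constant for nonsmooth strongly convex optimization, even in Euclidean space.

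We answer the question for networks that are large compared with the bit budget. Throughout, the dimension is fixed, $b\to\infty$, randomness is shared, and relaying an announced bit is free. The upper bounds hold for all $N$, while the lower bounds require $N/b\to\infty$. The contributions are the following.

(1) For every norm and every $C^2$ mirror map with positive definite Hessian, we find the minimax state error of the regularized problem, including its leading constant (Theorem 1). Memory, error feedback, bias and interaction cannot improve this constant.

(2) We evaluate the constant in terms of sub-Gaussian random vectors (Lemma 1). This gives sharp high-dimensional values for $\ell_p$ norms and for the entropy on a truncated simplex.

(3) For Lipschitz convex problems on a ball, we show that the cost of high accuracy $\varepsilon$ is of order $n(DR/\varepsilon)^2$ bits in every norm, up to a factor $\ln^2(2n)$. In $\ell_p$ it is of exact order $n\min\{p,\ln(2n)\}(DR/\varepsilon)^2$ (Theorem 2).

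The lower bounds use the description of quantized Fisher information due to Barnes, Han and Özgür [11], together with the van Trees inequality [12]. The quantizer is the convex dual of that lower bound, in the spirit of Polyanskiy and Wu [13]. Its message lengths depend on the unknown functions. To keep the exact constant under a hard budget, we let the observed lengths set the step sizes.

Section 2 gives the model and the algorithm, and Section 3 proves the main theorem. Section 4 treats problems without strong convexity. Section 5 computes examples, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, $\|\cdot\|_*$ is its dual, and $\|\cdot\|_2$ is the Euclidean norm. $|M|$ is the length of a binary word $M$. $\xi$ is a standard Gaussian vector. A random vector $Z$ is *sub-Gaussian* if $\mathbb Ee^{\langle\lambda,Z\rangle}\le e^{\|\lambda\|_2^2/2}$ for all $\lambda$. The letters $c,C$ denote positive absolute constants.

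## 2 Problem and algorithm

### 2.1 Problem formulation

Let $U\subset\mathbb R^n$ be compact and convex with nonempty interior. A set of lower dimension is handled in its affine hull. Consider

$$\min_{u\in U}\ f(u)=\psi(u)+\frac1N\sum_{i=1}^Nf_i(u),\tag{1}$$

where $\psi$ is known to all nodes and $f_i$ only to node $i$. A minimizer is denoted by $u^*$.

In a *$b$-bit protocol*, a shared random seed and the bits announced so far determine whether the protocol stops and, if not, which node announces the next bit. That bit may depend arbitrarily on the node's function, the seed and the earlier bits. At most $b$ bits are announced. Node 1 then computes $\hat u\in U$ from everything it knows. Local computation is unrestricted.

### 2.2 Assumptions and lemmas

**Assumption 1.** There is an integer $H$ such that, for every $k\ge0$, the union of the directed communication graphs in rounds $kH+1,\dots,(k+1)H$ is strongly connected.

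Under Assumption 1, a bit can be announced in $(N-1)H$ rounds over one-bit links. The speaker starts with its bit, the other nodes start with zero, and all nodes forward the logical OR of what they have seen. Thus every protocol can be run on the graph, which plays no further role.

**Assumption 2.** The mirror map $\varphi$ is $C^2$ with positive definite Hessian on a neighborhood of $U$.

We write

$$B_\varphi(u,v)=\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle,\qquad T_u=\nabla^2\varphi(u)^{-1/2},$$

and $\Lambda=\max_{u,v\in U}\|\nabla\varphi(u)-\nabla\varphi(v)\|_*$.

**Assumption 3.** The function $f-\delta\varphi$ is convex on $U$, where $\delta>0$.

**Assumption 4.** The functions $f_i$ and $\psi$ are convex. At each $u\in U$ they have subgradients $d_i(u)$ and $p(u)$ with $\|d_i(u)\|_*\le D$ and $\|p(u)\|_*\le L$. Here $D>0$ and $L\ge\delta\Lambda$ are fixed.

The minimax risk over this class is

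$$\mathcal E(b,N)=\sup_\psi\ \inf_{b\text{-bit protocols}}\ \sup_{f_1,\dots,f_N}\mathbb EB_\varphi(u^*,\hat u).$$

**Definition 1.** A *code* on a finite set is a map, not necessarily injective, into a prefix-free set of binary words. A finitely valued random vector $Z$ is *admissible* if every code $M=M(Z)$ satisfies

$$\mathbb E\|\mathbb E[Z\mid M]\|_2^2\le\mathbb E|M|.\tag{2}$$

For an invertible matrix $T$, put

$$\omega(T)=\sup_{Z\text{ admissible}}\mathbb E\|TZ\|,\qquad \Omega=\max_{u\in U}\omega(T_u).$$

**Remark 1.** The empty code forces $\mathbb EZ=0$. Encoding the sign of one coordinate gives $\mathbb E|Z_j|\le1$, so $\omega$ is finite and continuous.

Suppose that $Z$ satisfies (2) for all codes with nonempty words, and let $s$ be an independent fair sign. Then $sZ$ is admissible. Indeed, it has mean zero, and for any other code Jensen's inequality gives

$$\mathbb E\|\mathbb E[sZ\mid M]\|_2^2\le\mathbb E\|\mathbb E[Z\mid M,s]\|_2^2\le\mathbb E|M|.$$

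In particular, the supremum defining $\omega$ may be restricted to symmetric $Z$.

To evaluate $\omega$, let $\sigma(T)$ be the supremum of $\mathbb E\|TZ\|$ over sub-Gaussian $Z$. Let $r(T)=\max_{\|x\|_2=1}\|Tx\|$, so that $r(T)\le\sigma(T)$.

**Lemma 1.** For every $0<\eta\le1$,

$$\frac{\sigma(T)}{\sqrt{2\ln2}}\le\omega(T)\le\sqrt{\frac{1+\eta}{2\ln2}}\,\sigma(T)+r(T)\sqrt{6+\log_2(1/\eta)}.\tag{3}$$

Moreover, $c\,\mathbb E\|T\xi\|\le\omega(T)\le C\,\mathbb E\|T\xi\|$.

*Proof.* If $Z$ is sub-Gaussian and $A$ is an event, Jensen's inequality gives

$$\mathbb P(A)\exp\langle\lambda,\mathbb E[Z\mid A]\rangle\le e^{\|\lambda\|_2^2/2}.$$

Hence $\|\mathbb E[Z\mid A]\|_2^2\le2\ln(1/\mathbb P(A))$. The entropy of a prefix code, in bits, is at most its expected length. So $Z/\sqrt{2\ln2}$ is admissible whenever $Z$ is finitely valued. Conditional expectations on finite partitions preserve sub-Gaussianity and approximate $Z$ in $L_1$. This proves the lower bound.

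For the upper bound, let $Z$ be admissible. Put $\alpha=(1+\eta)/\ln2$ and $\beta=6+\log_2(1/\eta)$. We use the strong functional representation lemma [14]: if $Z$ and $Y$ have mutual information $J$ bits, then $Y$ can be realized as a function of $(Z,W)$, where $W$ is independent of $Z$ and the conditional entropy of $Y$ given $W$ is at most $J+\log_2(J+1)+4$ bits.

For each value of $W$, encode $Y$ with at most one extra bit on average and apply (2). Since $\log_2(J+1)\le\eta J+\log_2(2/\eta)$, Jensen's inequality yields

$$\mathbb E\|\mathbb E[Z\mid Y]\|_2^2\le\alpha I(Z;Y)+\beta,\tag{4}$$

with $I$ measured in nats.

Work in the finite-dimensional Hilbert space of mean-zero $\mathbb R^n$-valued functions of $Z$. For a probability density $q=q(Z)$, write $k(q)=\mathbb E[q\ln q]$. Consider the closed convex set

$$\mathcal K=\{X:\ \|\mathbb E[qX]\|_2^2\le\alpha k(q)\text{ for all densities }q\}.$$

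By the Gibbs variational formula, $X/\sqrt{\alpha/2}$ is sub-Gaussian for every $X\in\mathcal K$. Let $X$ be the projection of $Z$ onto $\mathcal K$, and let $F=Z-X$. Then

$$\mathbb E\langle F,Z\rangle=\mathbb E\|F\|_2^2+h_0,\qquad h_0=\max_{X'\in\mathcal K}\mathbb E\langle F,X'\rangle.\tag{5}$$

The set $\mathcal K$ is the polar of the symmetric spanning set of functions $(q-1)y/\sqrt{\alpha k(q)}$ with $q\ne1$ and $\|y\|_2\le1$. By the bipolar theorem, for each $h>h_0$ there is a finite representation

$$F=\sum_j(q_j-1)y_j,\qquad \sum_j\|y_j\|_2\sqrt{\alpha k(q_j)}\le h,$$

with $y_j\neq0$. Set $\lambda_j=\|y_j\|_2/\sqrt{\alpha k(q_j)}$. Given $Z$, draw independent Poisson variables $Y_j$ with means $\lambda_jq_j(Z)$, and put $\hat F=\sum_j(Y_j/\lambda_j-1)y_j$. Then

$$\mathbb E[\hat F\mid Z]=F,\qquad \mathbb E\|\hat F\|_2^2\le\mathbb E\|F\|_2^2+h.$$

Comparison with independent Poisson variables of means $\lambda_j$ gives $I(Z;Y)\le\sum_j\lambda_jk(q_j)\le h/\alpha$. By (4),

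$$2\mathbb E\langle F,Z\rangle=2\mathbb E\langle\hat F,\mathbb E[Z\mid Y]\rangle\le\mathbb E\|F\|_2^2+2h+\beta.$$

Let $h\downarrow h_0$ and use (5) to obtain $\mathbb E\|F\|_2^2\le\beta$. The decomposition $Z=X+F$ now proves (3).

The last assertion follows from (3) with $\eta=1$ and Talagrand's comparison theorem [15], which states that $\sigma(T)\le C\,\mathbb E\|T\xi\|$. ∎

### 2.3 Quantizers

A quantizer maps a vector $g$ to a random word $M$, from which all nodes decode a vector $Q$. The shared seed selects the code in use, which may be the empty code.

**Lemma 2.** Let Assumption 2 hold and let $w>D\Omega$. There are a constant $\nu>0$ and quantizers indexed by $u\in U$ such that, whenever $\|g\|_*\le D$ and $\|p\|_*\le L$,

$$\mathbb EQ=g,\qquad \mathbb E\|T_u(p+Q)\|_2^2+1+\nu^2\mathbb E|M|\le2w\nu.\tag{6}$$

Together they use finitely many words and decoded values. The probability of a nonempty word is bounded away from zero, uniformly in $u$ and $g$.

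*Proof.* Choose $D'>D$ and $w'$ with $D'\Omega<w'<w$. Take a finite set $G$ in the dual ball of radius $D'$ whose convex hull contains the dual ball of radius $D$. As in [16], first round the input without bias to a point of $G$. It remains to quantize $g\in G$.

List the codes $M_j$ on $G$ whose words are nonempty and have length at most $|G|$. Any code with nonempty words can be shortened to one of these without changing its level sets.

Fix $u$. We choose weights $\nu_j>0$ and vectors $y_j(M)$, one for each word of $M_j$, subject to

$$\sum_jy_j(M_j(g))=g\qquad(g\in G).\tag{7}$$

The aim is to minimize $\max_{g\in G}J(g)$, where

$$J(g)=\sum_j\left(\frac{\|T_uy_j(M_j(g))\|_2^2}{\nu_j}+\nu_j|M_j(g)|\right).$$

Each $J(g)$ is jointly convex in the weights and vectors. By the minimax theorem, the infimum equals $\max_P\inf\mathbb E_PJ$, where $P$ ranges over distributions on $G$.

Fix $P$ and put $\ell_j=\mathbb E_P|M_j|$. Outside the support of $P$, the constraints (7) can be met at no cost by adjusting the vectors of an injective code. Minimizing over the weights therefore gives

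$$\inf\mathbb E_PJ=2\inf\Big\{\sum_j\sqrt{\ell_j}\,\|X_j\|_{L_2(P)}:\ \sum_jX_j=T_ug,\ X_j\text{ is a function of }M_j\Big\}.$$

The last infimum defines a norm on $L_2(P;\mathbb R^n)$, evaluated at $g\mapsto T_ug$. Its dual norm is $Z\mapsto\max_j\|\mathbb E_P[Z\mid M_j]\|_{L_2(P)}/\sqrt{\ell_j}$. Hence $\inf\mathbb E_PJ=2\mathbb E_P\langle Z,T_ug\rangle$ for some $Z=Z(g)$ that satisfies (2) for all codes with nonempty words. By Remark 1,

$$\inf\mathbb E_PJ\le2D'\,\mathbb E_P\|T_uZ\|\le2D'\Omega<2w'.$$

So some choice of weights and vectors has $\max_gJ(g)<2w'$. The strict inequality persists near $u$, and by compactness finitely many choices serve all of $U$.

Let $\nu$ exceed the sum of the weights in each choice. Select code $j$ with probability $\nu_j/\nu$ and decode $Q=\nu y_j(M_j(g))/\nu_j$. With the remaining probability, use the empty code and decode $Q=0$. Then $\mathbb EQ=g$ and

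$$\mathbb E\|T_uQ\|_2^2+\nu^2\mathbb E|M|=\nu J(g)\le2w'\nu.$$

Adding $p$ changes the second moment by $\|T_up\|_2^2+2\langle T_up,T_ug\rangle$, which is bounded independently of $\nu$. Thus (6) holds for large $\nu$. ∎

### 2.4 Distributed mirror descent with a bit clock

Fix $0<\epsilon<1$ and take the quantizers of Lemma 2 with $w=(1+\epsilon)D\Omega$. Let $\ell_0$ be their largest word length. Choose an integer $m\ge2\nu^2\ell_0^2/(\epsilon w^2)$.

All nodes start from the same $u_1\in U$, with $a_1=0$ and a sufficiently large constant $s_0$. At iteration $t$, the seed selects a uniformly random node $i_t$. This node quantizes $d_{i_t}(u_t)$ with the quantizer indexed by $u_t$ and announces the word $M_t$. Every node decodes $Q_t$ and computes

$$s_t=s_{t-1}+a_t,\qquad \gamma_t=\frac{(1+\epsilon)a_t}{\delta s_t},\qquad \hat d_t=p(u_t)+Q_t,\tag{8}$$

$$u_{t+1}=\arg\min_{u\in U}\{\gamma_t\langle\hat d_t,u\rangle+B_\varphi(u,u_t)\},\tag{9}$$

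$$a_{t+1}=a_t+\frac{|M_t|-a_t}{m}.\tag{10}$$

The algorithm stops at the first iteration $\tau$ with $\sum_{t\le\tau}|M_t|>b-\ell_0$, and returns $u_{\tau+1}$.

**Remark 2.** For $b\ge\ell_0$, at most $b$ bits are announced. All iterates are feasible and known to all nodes. The moving average $a_t\in[0,\ell_0]$ is determined before $M_t$, so its use in the step size introduces no bias.

## 3 Convergence analysis

Three lemmas precede the main theorem. Lemma 3 controls one iteration, Lemma 4 converts iterations into bits, and Lemma 5 limits what any protocol can learn. Constants in $O(\cdot)$ may depend on the geometry and on the fixed parameters, but not on $b$, $N$, $t$, $s_0$ or the functions in (1).

Put $e_t=B_\varphi(u^*,u_t)$, and let $\mathbb E_t$ denote expectation conditional on the iterations before $t$.

**Lemma 3.** Let Assumptions 2–4 hold. There is a constant $K$ such that, for sufficiently large $s_0$, the quantities $V_t=e_t+Ke_t^2$ satisfy

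$$\mathbb E_t[s_t^2V_{t+1}]\le s_{t-1}^2V_t+\frac{(1+\epsilon)^3}{2\delta^2}\,a_t^2\big(2w\nu-\nu^2\mathbb E_t|M_t|\big).\tag{11}$$

*Proof.* The optimality condition in (9) gives

$$e_{t+1}\le e_t-\gamma_t\langle\hat d_t,u_t-u^*\rangle+\gamma_t\langle\hat d_t,u_t-u_{t+1}\rangle-B_\varphi(u_{t+1},u_t).$$

The vectors $\hat d_t$ are bounded, so $\|u_{t+1}-u_t\|_2=O(\gamma_t)=O(1/s_0)$. For small steps, uniform continuity of the Hessian gives

$$B_\varphi(u_{t+1},u_t)\ge\frac{\|T_{u_t}^{-1}(u_{t+1}-u_t)\|_2^2}{2(1+\epsilon)}.$$

By Young's inequality,

$$e_{t+1}\le e_t+\Delta_t,\qquad \Delta_t=-\gamma_t\langle\hat d_t,u_t-u^*\rangle+\frac{1+\epsilon}{2}\gamma_t^2\|T_{u_t}\hat d_t\|_2^2.\tag{12}$$

Put $e_t'=B_\varphi(u_t,u^*)$. Since $\mathbb E_t\hat d_t$ is a subgradient of $f$ at $u_t$, Assumption 3 gives

$$\langle\mathbb E_t\hat d_t,u_t-u^*\rangle\ge f(u_t)-f(u^*)+\delta e_t\ge\delta(e_t+e_t').$$

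Choose $K$ so that $B_\varphi(u,v)\ge(1-\epsilon)B_\varphi(v,u)-\epsilon KB_\varphi(v,u)^2$ on $U\times U$. For nearby points this follows from continuity of the Hessian. For all other points the right side is negative once $K$ is large. Consequently,

$$(1+2Ke_t)(e_t+e_t')\ge(2-\epsilon)V_t.$$

By (12), $V_{t+1}\le V_t+(1+2Ke_t)\Delta_t+K\Delta_t^2$, and $\Delta_t^2=O(\gamma_t^2e_t+\gamma_t^4)$. Writing $v_t=\mathbb E_t\|T_{u_t}\hat d_t\|_2^2$, we obtain

$$\mathbb E_tV_{t+1}\le\big(1-(2-\epsilon)\delta\gamma_t\big)V_t+\frac{1+\epsilon}{2}\gamma_t^2v_t+O(\gamma_t^2e_t+\gamma_t^4).$$

Since $(2-\epsilon)(1+\epsilon)>2$, for large $s_0$ the right side is at most

$$\Big(1-\frac{2a_t}{s_t}\Big)V_t+\frac{1+\epsilon}{2}\gamma_t^2(v_t+1).$$

Multiply by $s_t^2$, use $s_t^2-2a_ts_t\le s_{t-1}^2$, and apply (6). ∎

**Lemma 4.** On every run with $b\ge\ell_0$,

$$s_\tau\ge b-(m+1)\ell_0,\qquad \sum_{t\le\tau}a_t^2\big(2w\nu-\nu^2|M_t|\big)\le(1+\epsilon)w^2b.$$

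*Proof.* Summing (10) gives $\sum_{t\le\tau}a_t=\sum_{t\le\tau}|M_t|-ma_{\tau+1}$. This proves the first claim and shows that $\sum_{t\le\tau}a_t\le b$.

The identity $y^3-x^3=3x^2(y-x)+(y-x)^2(2x+y)$, together with (10), gives

$$a_t^2(|M_t|-a_t)\ge\frac m3(a_{t+1}^3-a_t^3)-\frac{\ell_0^2}{m}(|M_t|+a_t).$$

The cubic terms telescope and $a_1=0$. Hence $\sum a_t^2|M_t|\ge\sum a_t^3-2\ell_0^2b/m$. The sum in the second claim is therefore at most

$$\sum_{t\le\tau}a_t(2w\nu a_t-\nu^2a_t^2)+\frac{2\nu^2\ell_0^2b}{m}\le w^2b+\epsilon w^2b.\qquad∎$$

For the lower bound, let $Z$ be symmetric and admissible with law $P$. Let $g$ be an odd map from its values to $\mathbb R^n$, and put $A=\mathbb E[g(Z)Z^{\mathsf T}]$. Choose $\rho>0$ such that $\eta:=\rho\max\|Z\|_1<1$.

Draw $\theta\in[-\rho,\rho]^n$ with independent coordinates of density $\rho^{-1}\cos^2(\pi x/(2\rho))$. Given $\theta$, the nodes receive independent inputs $Z_1,\dots,Z_N$ with law

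$$P_\theta(z)=P(z)(1+\langle\theta,z\rangle).\tag{13}$$

Then $\mathbb E_\theta g(Z_i)=A\theta$.

**Lemma 5.** Suppose that $b_0$ bits suffice to name a value of $Z$. For every $N$, the output $\hat\mu\in\mathbb R^n$ of any $b$-bit protocol satisfies

$$\mathbb E\|\hat\mu-A\theta\|_2^2\ge\frac{(\operatorname{tr}A)^2}{n\pi^2/\rho^2+(b+b_0)/(1-\eta)^2}.\tag{14}$$

*Proof.* Fix the seed, and let node 1 announce its input at the end. The output is now a function of the transcript $\Pi$, whose length is at most $b+b_0$.

The inputs that produce a given transcript form a product set $C_1\times\cdots\times C_N$. With $z_C=\mathbb E_P[Z\mid Z\in C]$, the score of the transcript is

$$\nabla_\theta\ln\mathbb P_\theta(\Pi)=\sum_iS_i,\qquad S_i=\frac{z_{C_i}}{1+\langle\theta,z_{C_i}\rangle}=\mathbb E_\theta\Big[\frac{Z_i}{1+\langle\theta,Z_i\rangle}\ \Big|\ \Pi\Big].$$

The variables inside the last expectation are independent and centered, and they remain independent given $\Pi$. Thus $\mathbb E_\theta\langle S_i,S_j\rangle=0$ for $i\ne j$.

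Fix all inputs other than $Z_i$. The bits announced by node $i$ form a code $M^{(i)}$ of $Z_i$, because the transcript determines both the speaker and the stopping time. The level sets of this code are the sets $C_i$ that can then occur. By (2), the conditional expectation of $\|S_i\|_2^2$ is

$$\sum_C\frac{P(C)\|z_C\|_2^2}{1+\langle\theta,z_C\rangle}\le\frac{\mathbb E_P|M^{(i)}|}{1-\eta}\le\frac{\mathbb E_{P_\theta}|M^{(i)}|}{(1-\eta)^2}.$$

Average over the other inputs and sum over $i$. The score has second moment at most $(b+b_0)/(1-\eta)^2$.

Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $(\theta,\Pi)$. The prior contributes $n\pi^2/\rho^2$ to its second moment, and the cross term vanishes. Hence $\mathbb E\|S\|_2^2$ is at most the denominator in (14). The prior density vanishes on the boundary of the cube, so integration by parts gives $\mathbb E\langle\hat\mu-A\theta,S\rangle=\operatorname{tr}A$. The Cauchy–Schwarz inequality finishes the proof. ∎

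**Theorem 1.** Let Assumptions 1–4 hold, with $U$, the norm, $\varphi$, $\delta$, $D$ and $L$ fixed.

(a) As $b\to\infty$, the algorithm (8)–(10) satisfies

$$\mathbb EB_\varphi(u^*,\hat u)\le\big((1+\epsilon)^6+o(1)\big)\frac{D^2\Omega^2}{2\delta^2b},$$

uniformly in $N$, $\psi$ and $f_1,\dots,f_N$.

(b) If $b\to\infty$ and $N/b\to\infty$, then

$$\boxed{\ \lim\ b\,\mathcal E(b,N)=\frac{D^2\Omega^2}{2\delta^2}.\ }\tag{15}$$

*Proof.* (a) Each iteration sends a nonempty word with probability bounded away from zero, so $\mathbb E\tau<\infty$. All terms in (11) are bounded up to time $\tau$. Optional stopping and Lemma 4 give

$$\big(b-(m+1)\ell_0\big)^2\,\mathbb Ee_{\tau+1}\le s_0^2V_1+\frac{(1+\epsilon)^4w^2b}{2\delta^2}$$

for large $b$. This proves (a).

(b) The upper bound follows from (a), since $\epsilon$ is arbitrary. For the lower bound, fix an interior point $u_0$ of $U$ and change coordinates so that $T_{u_0}=I$. Take a symmetric admissible $Z$ and an odd map $g$ with $\|g(z)\|_*\le D$ and $\langle g(z),z\rangle=D\|z\|$. Then $\operatorname{tr}A=D\,\mathbb E\|Z\|$.

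With inputs drawn from (13), define

$$\psi(u)=\delta B_\varphi(u,u_0),\qquad f_i(u)=-\langle g(Z_i),u\rangle,\qquad \bar g=\frac1N\sum_ig(Z_i).$$

These functions satisfy Assumptions 3 and 4.

Fix $0<\epsilon\le1/4$. Choose $r>0$ such that the Euclidean ball of radius $3r$ about $u_0$ lies in $U$, and $(1-\epsilon)I\preceq\nabla^2\varphi\preceq(1+\epsilon)I$ on this ball. Take $\rho$ small enough that $\|A\theta\|_2\le\delta r/8$ always. Since $\mathbb E\|\bar g-A\theta\|_2^2=O(1/N)$, the event $\mathcal A=\{\|\bar g\|_2\le\delta r/4\}$ fails with probability $O(1/N)$.

On $\mathcal A$ we have $f(u)>f(u_0)$ whenever $\|u-u_0\|_2=r$. Hence $\|u^*-u_0\|_2<r$, and

$$\delta(\nabla\varphi(u^*)-\nabla\varphi(u_0))=\bar g.$$

Project the output $\hat u$ onto the Euclidean ball of radius $r$ about $u_0$, and call the result $\tilde u$. Put $\hat\mu=\delta(\nabla\varphi(\tilde u)-\nabla\varphi(u_0))$. Taylor's formula along the segment from $u^*$ to $\hat u$ gives, on $\mathcal A$,

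$$B_\varphi(u^*,\hat u)\ge\frac{1-\epsilon}{2}\min\{\|\hat u-u^*\|_2,2r\}^2\ge\frac{1-\epsilon}{2}\|\tilde u-u^*\|_2^2\ge\frac{(1-\epsilon)\|\hat\mu-\bar g\|_2^2}{2(1+\epsilon)^2\delta^2}.$$

Because $\hat\mu$ and $A\theta$ are bounded,

$$\big(\mathbb E[\|\hat\mu-\bar g\|_2^2\mathbf 1_{\mathcal A}]\big)^{1/2}\ge\big(\mathbb E\|\hat\mu-A\theta\|_2^2\big)^{1/2}-O(N^{-1/2}).$$

The last term is $o(b^{-1/2})$. Lemma 5 therefore yields

$$\liminf b\,\mathcal E(b,N)\ge\frac{(1-\epsilon)(1-\eta)^2}{(1+\epsilon)^2}\cdot\frac{D^2(\mathbb E\|Z\|)^2}{2\delta^2}.$$

Let $\rho\to0$ and then $\epsilon\to0$. Finally take suprema over $Z$ and $u_0$, using the continuity of $\omega$. ∎

**Remark 3.** Part (b) needs some condition on $N$. A single node, for example, can solve its problem without communicating. The theorem gives the best guarantee that holds for networks of all sizes.

The next corollary covers objectives of the form used in [3], in which the strong convexity lies in the private functions.

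**Corollary 1.** In the setting of Theorem 1(b), restrict the class to $\psi=0$ and to functions $f_i$ for which $f_i-\delta\varphi$ is convex. If $\delta\Lambda<D$, every limit point of $b$ times the minimax risk lies in

$$\Big[\frac{(D-\delta\Lambda)^2\Omega^2}{2\delta^2},\ \frac{D^2\Omega^2}{2\delta^2}\Big].$$

*Proof.* Theorem 1(a) applies unchanged. In the lower bound, use $f_i=\delta B_\varphi(\cdot,u_0)-\langle g(Z_i),\cdot\rangle$ with $\|g\|_*\le D-\delta\Lambda$. ∎

## 4 Discussion for the case without strong convexity

Let $U=\{u:\|u\|\le R\}$ and $\psi=0$. Assume only that the $f_i$ are convex with $\|d_i(u)\|_*\le D$. Let $\mathcal E_0(b,N)$ be the minimax value of $\mathbb Ef(\hat u)-f(u^*)$.

The number of stochastic subgradients needed for accuracy $\varepsilon$ depends strongly on the norm. It is of order $(DR/\varepsilon)^2$ for $\ell_2$ and $n(DR/\varepsilon)^2$ for $\ell_\infty$; see [5]. The number of bits is almost independent of the norm.

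**Theorem 2.** Fix a norm on $\mathbb R^n$, and let $b\to\infty$ and $N/b\to\infty$.

(a) For every norm,

$$cDR\sqrt n\le\liminf\sqrt b\,\mathcal E_0(b,N)\le\limsup\sqrt b\,\mathcal E_0(b,N)\le CDR\sqrt n\,\ln(2n).$$

(b) For the $\ell_p$ norm, $1\le p\le\infty$, both limits lie between absolute constant multiples of $DR\sqrt{n\min\{p,\ln(2n)\}}$.

The upper bounds hold uniformly in $N$.

*Proof. Upper bounds.* Take any $\varphi$ satisfying Assumption 2, and put $\Theta=\max_{u\in U}B_\varphi(u,0)$. Run (9) from $u_1=0$ with a constant step $\gamma$ for $k=\lfloor\nu b/(4w)\rfloor$ iterations, and return the average iterate.

By (6), $\mathbb E_t|M_t|\le2w/\nu$. Azuma's inequality shows that the budget would be exceeded with probability exponentially small in $b$. In that event, stop and return zero. Summing (12) and using (6) bounds the expected error of the uninterrupted run by

$$\frac{\Theta}{\gamma k}+(1+\epsilon)\gamma w\nu.$$

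The optimal $\gamma$ tends to zero, so (12) is valid for large $b$. Letting $\epsilon\to0$ and using Lemma 1, we get

$$\limsup\sqrt b\,\mathcal E_0\le4D\Omega\sqrt\Theta\le CD\sqrt\Theta\,\max_{u\in U}\mathbb E\|T_u\xi\|.\tag{16}$$

For (a), use the entropic barrier [17] of $2U$. This is the Legendre transform $\varphi$ of

$$\Psi(y)=\ln\Big(\frac1{\operatorname{vol}(2U)}\int_{2U}e^{\langle y,x\rangle}dx\Big).$$

It is smooth in the interior of $2U$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $u\in U$, restrict the integral to $u+U$ and apply Jensen's inequality. This gives $\Psi(y)\ge\langle y,u\rangle-n\ln2$, so $\Theta\le n\ln2$.

The matrix $T_u^2$ is the covariance of an exponential tilt $X$ of the uniform distribution on $2U$, and $X$ is log-concave. Bizeul and Klartag [18, Theorem 1.5 and (10)] proved that $\mathbb E\|\xi\|\le C\ln(2n)\,\mathbb E\|Y\|$ for every norm and every isotropic log-concave $Y$. Applied to the norm $\|T_u\cdot\|$, this gives

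$$\mathbb E\|T_u\xi\|\le C\ln(2n)\,\mathbb E\|X-\mathbb EX\|\le4CR\ln(2n).$$

Now (16) proves the upper bound in (a).

For (b), put $a=Rn^{-1/p}$ and $\varphi(u)=\sum_j\chi(u_j)$, where $\chi''(x)=1/(x^2+a^2)$ and $\chi(0)=\chi'(0)=0$. Since $\chi(x)\le\pi|x|/(2a)$, we have $\Theta\le\pi n/2$. The diagonal of $T_u$ has $\ell_p$ norm at most $2R$. Hence

$$\mathbb E\|T_u\xi\|_p\le2R\min\{(\mathbb E|\xi_1|^p)^{1/p},\ \mathbb E\|\xi\|_\infty\}\le CR\sqrt{\min\{p,\ln(2n)\}},$$

where only the second term of the minimum is used for $p=\infty$. Apply (16) again.

*Lower bounds.* Choose coordinates in which

$$\mathbb E[(\nabla\|\xi\|)\,\xi^{\mathsf T}]=\frac{\mathbb E\|\xi\|}{n}I.\tag{17}$$

This is the first-order condition for minimizing $\mathbb E\|T\xi\|$ over $\det T=1$, as in [19]. The minimum exists by coercivity. For $\ell_p$, the standard coordinates satisfy (17) by symmetry.

Let $Z$ be the conditional expectation of $\xi/\sqrt{2\ln2}$ on a finite symmetric partition. It is admissible by the proof of Lemma 1. Let $g(z)$ be an odd choice of subgradient of $D\|z\|/2$. Along refining partitions that generate the Borel sets, (17) gives

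$$A\to\kappa I,\qquad \kappa=\frac{D\,\mathbb E\|\xi\|}{2n\sqrt{2\ln2}}.$$

Fix a partition for which $\operatorname{tr}A\ge\kappa n/2$ and $A$ has operator norm at most $2\kappa$ in both $\|\cdot\|$ and $\|\cdot\|_2$.

Use (13) with $\rho=\pi\sqrt{n/b}$, and write $\mu=A\theta$. Let $\zeta$ be a vector of independent fair signs. The contraction principle gives $\mathbb E\|\mu\|\le2\kappa\rho\,\mathbb E\|\zeta\|$. With $\lambda=6000\kappa\rho\,\mathbb E\|\zeta\|/R$, the event $\mathcal A=\{\mu/\lambda\in U\}$ therefore fails with probability at most $1/3000$.

Define

$$h(u)=\max_{\|y\|_*\le D/2}\Big\{\langle y,u\rangle-\frac{\|y\|_2^2}{2\lambda}\Big\},\qquad f_i(u)=h(u)-\langle g(Z_i),u\rangle,$$

and let $y(u)$ be the maximizer. These functions are convex and $D$-Lipschitz. In expectation, their average differs from $f^\mu=h-\langle\mu,\cdot\rangle$ by $O(N^{-1/2})=o(b^{-1/2})$ in the supremum norm on $U$. Strong concavity of the maximization gives

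$$f^\mu(u)-f^\mu(\mu/\lambda)\ge\frac{\|y(u)-\mu\|_2^2}{2\lambda}.\tag{18}$$

Let $\hat\mu$ be the projection of $y(\hat u)$ onto the Euclidean ball of radius $2\pi\kappa n/\sqrt b$, which contains $\mu$. Then $\|\hat\mu-\mu\|_2^2\le160\kappa^2n^2/b$ always. For large $b$, Lemma 5 gives $\mathbb E\|\hat\mu-\mu\|_2^2\ge\kappa^2n^2/(9b)$. It follows that

$$\mathbb E[\|y(\hat u)-\mu\|_2^2\mathbf 1_{\mathcal A}]\ge\frac{\kappa^2n^2}{18b}.$$

Outside $\mathcal A$, the excess of $f^\mu(\hat u)$ over $\min_Uf^\mu$ is nonnegative. By (18),

$$\liminf\sqrt b\,\mathcal E_0\ge cDR\sqrt n\,\frac{\mathbb E\|\xi\|}{\mathbb E\|\zeta\|}.$$

By Jensen's inequality, the ratio is at least $\sqrt{2/\pi}$ for every norm. For $\ell_p$ it equals $n^{-1/p}\,\mathbb E\|\xi\|_p$, which is at least $c\sqrt{\min\{p,\ln(2n)\}}$ by the standard Gaussian estimate. ∎

**Remark 4.** Part (b) leaves no logarithmic gap. Our protocols use variable-length messages and a large total budget, so this does not settle the fixed-length question as posed in [5].

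## 5 Examples

By Lemma 1, $\omega^2\sim\sigma^2/(2\ln2)$ whenever $r/\sigma\to0$. In the examples below, the limit (15) is taken first and $n\to\infty$ afterwards.

**Example 1 (quadratic mirror map).** Let $\varphi=\frac12\|\cdot\|_2^2$, and let the $f_i$ be $D$-Lipschitz in $\ell_p$. By Theorem 1, the minimax value of $\mathbb E\|\hat u-u^*\|_2^2$ is asymptotic to $D^2\Omega^2/(\delta^2b)$. For $n=1$ we have $\Omega=1$. For fixed $p$ and large $n$ the values are as follows.

| Norm | Asymptotic value of $\Omega^2$ |
|---|---|
| $1\le p\le2$ | $n^{2/p}/(2\ln2)$ |
| $2<p<\infty$ | $c_p^2\,n^{2/p}/(2\ln2)$ |
| $p=\infty$ | $\log_2n$ |

Here $c_p$ is the supremum of the $L_p$ norms of scalar sub-Gaussian variables.

For $p\le2$, each coordinate of a sub-Gaussian vector has variance at most one. Hence $\sigma\le n^{1/p}$, with equality for random signs, while $r=n^{1/p-1/2}$. For $2<p<\infty$, Jensen's inequality gives $\sigma\le c_pn^{1/p}$. Independent coordinates approach this value by the law of large numbers, and $r=1$. For $p=\infty$, we have $\mathbb E\|\xi\|_\infty\le\sigma\le\sqrt{2\ln(2n)}$ and $r=1$.

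Gaussian vectors give the right order but need not give the right constant. For $p=1$ they underestimate $\Omega^2$ by the factor $2/\pi$.

**Example 2 (entropy).** Let $U$ be the set of probability vectors whose entries are all at least some fixed number in $(0,1/n)$. Let $\varphi(u)=\sum_ju_j\ln u_j$, so that $B_\varphi$ is the Kullback–Leibler divergence. On the tangent space, $T_u^2=\operatorname{diag}(u)-uu^{\mathsf T}$.

For the $\ell_1$ norm, $r(T_u)\le1$ and $\sigma(T_u)\le\sum_j\sqrt{u_j}\le\sqrt n$. At the uniform vector, projected random signs give $\sigma\ge\sqrt n-1$. The limit in (15) is therefore

$$(1+o(1))\,\frac{nD^2}{4\delta^2\ln2}.$$

For the Euclidean norm, in which [3] bounds the subgradients, $r(T_u)\le\sigma(T_u)\le(\operatorname{tr}T_u^2)^{1/2}\le1$. Then (3) gives $\Omega<4$. The limit in (15) is at most $8D^2/\delta^2$, whatever the dimension and the truncation level.

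## 6 Conclusion

For networks that are large compared with the bit budget, we have found the exact asymptotic state error of regularized strongly convex optimization, for every norm and every $C^2$ mirror map with positive definite Hessian. Quantized mirror descent approaches this value arbitrarily closely. In the same regime, the bit cost of Lipschitz convex optimization on a ball depends on the norm only through logarithmic factors.

The quantizers come from convex programs whose size is at least exponential in $n$, and the limits are not claimed to be uniform in $n$. Efficient quantizers with the same constant, and the exact risk when $N$ is comparable to $b$, remain open.

## References

1. Beck A, Teboulle M. Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper Res Lett, 2003, 31: 167–175
2. Yuan D, Hong Y, Ho D W C, et al. Optimal distributed stochastic mirror descent for strongly convex optimization. Automatica, 2018, 90: 196–203
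3. Xiong M H, Zhang B Y, Yuan D M, et al. Distributed quantized mirror descent for strongly convex optimization over time-varying directed graph. Sci China Inf Sci, 2022, 65: 202202
4. Tsitsiklis J N, Luo Z Q. Communication complexity of convex optimization. J Complexity, 1987, 3: 231–243
5. Mayekar P, Tyagi H. Limits on gradient compression for stochastic optimization. arXiv:2001.09032
6. Acharya J, Canonne C L, Mayekar P, et al. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979
7. Saha R, Pilanci M, Goldsmith A J. Efficient randomized subspace embeddings for distributed optimization under a communication budget. arXiv:2103.07578
8. Kim M. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703
9. Kipnis A, Duchi J C. Mean estimation from one-bit measurements. IEEE Trans Inf Theory, 2022, 68: 6276–6296
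10. Jiang T, Gao M, Cai S. Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860
11. Barnes L P, Han Y, Özgür A. Lower bounds for learning distributions under communication constraints via Fisher information. J Mach Learn Res, 2020, 21(236): 1–30
12. Gill R D, Levit B Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995, 1: 59–79
13. Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616
14. Li C T, El Gamal A. Strong functional representation lemma and applications to coding theorems. IEEE Trans Inf Theory, 2018, 64: 6967–6978
15. Talagrand M. Upper and Lower Bounds for Stochastic Processes. Berlin: Springer, 2014
16. Gandikota V, Kane D, Maity R K, et al. vqSGD: vector quantized stochastic gradient descent. In: Proceedings of AISTATS, 2021
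17. Bubeck S, Eldan R. The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math Oper Res, 2019, 44: 264–276
18. Bizeul P, Klartag B. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511
19. Giannopoulos A A, Milman V D. Extremal problems and isotropic positions of convex bodies. Israel J Math, 2000, 117: 29–60
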